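# EXISTENCE OF OPTIMAL CONTROLS FOR FINITE MARKOV CHAINS OBSERVED IN WHITE NOISE IS Σ¹₁-COMPLETE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite Markov chain, with rates affine in a control taken from a cube, is observed in white noise over a bounded time interval. We ask for which initial distributions the expected terminal cost is minimized by a control adapted to the observations. The set of these distributions is always analytic, and we show that this is sharp. For one fixed chain with rational data, every analytic subset of an interval is the trace of this set on some segment. In particular, the set need not be Borel. There is also a fixed rational chain for which the existence question, over rational initial distributions, is $\Sigma^1_1$-complete. The examples have many states and controls, but all their rates are positive and the control does not affect the observations. The construction extends to linear Gaussian systems with bounded controls and nonconvex polynomial costs. Finally, it is undecidable whether the infimum of the cost for a finite chain is negative.

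## 1. Introduction.

Let $x_t$, $0\le t\le T$, be a Markov chain on a finite set $\Sigma$, with rates depending on a control $u_t$. The controller sees only

$$y_t=\int_0^t h(x_s)\,ds+w_t, \tag{1.1}$$

where $w$ is a Brownian motion, and wishes to minimize $E\Phi(x_T)$. Call the distribution of $x_0$ *solvable* if the infimum is attained by a control adapted to $y$.

Fleming [7] left the existence of such controls open. He introduced a separated problem, whose state is a probability measure on $\Sigma$. For a finite chain with rates affine in a control from a compact convex set, his theorems show that the separated problem has a minimum and that the two problems have the same value. One would like to complete this theory by a condition on the data which tells when the original problem has a minimum. We show that no condition defining a Borel set can do so, and that no algorithm can.

The problem is formulated in §2, where we show that the solvable distributions form an analytic set. For rational data this set is $\Sigma^1_1$, that is, effectively analytic. Our main result is the converse (Theorem 1, §6): *every $\Sigma^1_1$ subset of a cube is an affine slice of the set of solvable distributions of some finite chain with rational data.* Consequently there are such chains for which:

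- the set of solvable distributions is not Borel;
- solvability of rational distributions is $\Sigma^1_1$-complete, and so remains undecidable even with an oracle for the halting problem or any finite iterate of it;
- every distribution on a segment is solvable, but optimal controls cannot be chosen in a Borel way;
- a rational distribution is solvable, but none of its optimal controls is computable.

All transition rates of these chains lie in $[1/2,3/2]$. The observed signal $h(x_t)$ is a symmetric telegraph process, whose law does not depend on the control. Theorem 1 holds with the same chain for every positive signal strength and every horizon $T\le1$.

The proof has three parts. In §3 we build a chain whose expected cost can express any polynomial in iterated integrals of the control. In §4 we study a rotating complex variable which, if adapted to $y$, must vanish at times accumulating at $0$. In §5 we arrange that each zero requires a solution of a Diophantine equation. Such a sequence of zeros is then possible exactly when a parameter of the initial distribution lies in the prescribed set. Diffusion signals are treated in §7 (Theorem 2). In §8 we show that the sign of the value is undecidable (Theorem 3).

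Existence in wider classes of controls was proved by Fleming and Pardoux [8] and by El Karoui, Nguyen and Jeanblanc-Picqué [6]. For diffusions, Borkar's survey [4] lists existence among controls adapted to $y$ as open. Beneš, Karatzas and Rishel [2] gave a problem with no such optimal control; there the control multiplies the signal in the observation, which (1.1) excludes. Finite chains are studied by Confortola and Fuhrman [5].

In discrete time, the finite horizon problem is PSPACE-complete [15], while problems with unbounded horizon are undecidable [11]. For completely observed chains in continuous time, time-bounded reachability is decidable under Schanuel's conjecture [12].

Several of our devices come from earlier work. Bilinear realization of iterated integrals is classical [9], and the passage from signed to stochastic matrices goes back to Turakainen [19]. Lemma 4 is a variant of Tsirelson's example [18]. Testing integrality by trigonometric functions is Richardson's idea [16]. Recurrence as a source of $\Sigma^1_1$-completeness appears in Harel [10], and infinite computations in bounded time appear in Asarin and Maler [1].

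The numbers of states and controls in our examples are large, and the data are special. We do not decide whether existence can fail on an open set of finite models, or whether the results hold with a single scalar control.

## 2. The Control Problem; an Upper Bound.

A *model* consists of a finite set $\Sigma$, a cube $U=[-1,1]^\mu$, rate matrices $Q(u)$ affine in $u\in U$, real functions $h,\Phi$ on $\Sigma$, and a horizon $T$. It is *rational* if all these data are rational.

**Definition.** As in [7], $(x,u,w)$ is an *admissible system* if, on some filtered probability space, $x$ is an adapted $\Sigma$-valued process with right continuous paths and left limits, $w$ is a scalar Brownian motion, and:

(i) $u$ is $U$-valued and progressively measurable for the completed filtration of the process $y$ in (1.1);

(ii) for each function $g$ on $\Sigma$, the process $g(x_t)-\int_0^t(Q(u_s)g)(x_s)\,ds$ is a martingale orthogonal to $w$.

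Let $\alpha(\pi)$ be the infimum of $E\Phi(x_T)$ over admissible systems in which $x_0$ has distribution $\pi$. Let $\mathcal S$ be the set of $\pi$ for which it is attained.

It is convenient to work on Wiener space, with measure $P^0$ and coordinate process $y$. Let $\mathcal U$ be the set of progressively measurable $U$-valued processes there. It is a closed subset of the separable Hilbert space $L^2(dt\times P^0)$. For $u\in\mathcal U$, let the row vector $\rho_t$ solve the Zakai equation

$$d\rho_t=\rho_tQ(u_t)\,dt+\rho_tH\,dy_t,\qquad \rho_0=\pi,\qquad H=\operatorname{diag}h. \tag{2.1}$$

Put $J(\pi,u)=E^0\rho_T\Phi$. The following reduction is standard.

**Lemma 1.** *The control of each admissible system has the form $u(y)$ with $u\in\mathcal U$, and its cost is $J(\pi,u)$. Every $u\in\mathcal U$ occurs in this way.*

*Proof.* The conditional distribution $\pi_t$ of $x_t$ satisfies the filter equation [7, (2.5)]

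$$d\pi_t=\pi_tQ(u_t)\,dt+\pi_t(H-\hat h_t)(dy_t-\hat h_t\,dt),\qquad \hat h_t=\pi_th .$$

Let $\Lambda_t=\exp(\int_0^t\hat h\,dy-\frac12\int_0^t\hat h^2ds)$. Under $\Lambda_T^{-1}dP$ the process $y$ is a Brownian motion. By Itô's formula $\Lambda_t\pi_t$ solves (2.1). This gives the first assertion.

Conversely, let $u\in\mathcal U$. Conditionally on $y$, run a chain $x$ with initial distribution $\pi$ and rates $Q(u_t(y))$. Since $u$ is nonanticipating, $y$ is a Brownian motion for the joint filtration. The change of measure with density $\exp(\int_0^Th(x_t)dy_t-\frac12\int_0^Th(x_t)^2dt)$ produces an admissible system. ∎

Thus $\pi\in\mathcal S$ if and only if $J(\pi,\cdot)$ has a minimum on $\mathcal U$.

We recall some terminology from [14], [17]. An *analytic* set is the projection of a $G_\delta$ set along a complete separable metric space. For the effective version, each space carries a dense sequence with computable mutual distances; in Euclidean space we take the rational points. A *basic ball* has its centre in this sequence and a rational radius. An *effective $G_\delta$* is an intersection $\bigcap_\ell O_\ell$, where one algorithm lists, for every $\ell$, basic open balls with union $O_\ell$. The $\Sigma^1_1$ sets are the projections of effective $G_\delta$ sets. We use three classical facts.

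- Each analytic subset of $[0,1]^m$ is the projection of a $G_\delta$ subset of $[0,1]^{m+1}$. For a $\Sigma^1_1$ set, the $G_\delta$ can be taken effective.
- Some analytic subsets of $[0,1]$ are not Borel.
- There is a $\Sigma^1_1$ set of positive integers to which every other one reduces by a computable map. Such sets are called $\Sigma^1_1$-*complete*.

**Lemma 2.** *For every model, $\mathcal S$ is analytic. For a rational model, $\mathcal S$ is $\Sigma^1_1$, and the set of rational $\pi$ with $\alpha(\pi)<0$ is recursively enumerable.*

*Proof.* Let $\rho,\rho'$ correspond to $(\pi,u),(\pi',u')$, and let $M_{t,T}$ be the fundamental matrix of (2.1) for $u$. Then

$$\rho_T-\rho'_T=(\pi-\pi')M_{0,T}+\int_0^T\rho'_t\,[Q(u_t)-Q(u'_t)]\,M_{t,T}\,dt .$$

The moments of $\rho'_t$ and $M_{t,T}$ have bounds depending only on the model. Hence $J$ is Lipschitz in $(\pi,u)$.

Enumerate as $u_{(1)},u_{(2)},\dots$ the step controls with rational switching times and finitely many rational values, where each value is chosen by comparing $y$ at finitely many earlier rational times with rational thresholds. They are dense in $\mathcal U$, with computable mutual distances. The set $\mathcal S$ is the projection of the closed set

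$$\{(\pi,u): J(\pi,u)\le J(\pi,u_{(j)})\ \text{for all } j\}. \tag{2.2}$$

For a rational model and rational $\pi$, the Euler scheme for (2.1), with its usual error bound, computes $J(\pi,u_{(j)})$ to any accuracy. Together with the Lipschitz bound, this makes $J$ computable. So (2.2) is an effective $G_\delta$. Finally, $\alpha(\pi)<0$ if and only if $J(\pi,u_{(j)})<0$ for some $j$. ∎

## 3. A Chain Which Records Iterated Integrals.

Write $u=(u^1,\dots,u^\mu)$ and $u^0=1$. For words $v$ in the letters $0,\dots,\mu$, define

$$I_\emptyset(t)=1,\qquad I_{va}(t)=\int_0^tI_v(s)\,u^a_s\,ds .$$

Let $\mathcal A$ be the set of rational linear combinations of the $I_v$. It contains $t$ and is closed under $F\mapsto\int_0^tFu^a\,ds$. It is also closed under products. This follows by induction on the total length of the words from

$$I_{va}I_{v'a'}=\int_0^t\big(I_vI_{v'a'}u^a+I_{va}I_{v'}u^{a'}\big)\,ds .$$

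Suppose that $F^k_j\in\mathcal A$ are given, for $k=\pm1$ and $j=0,\dots,m$. Write $F_j^k=\sum_vf^k_j(v)I_v$, using words of length at most $n$. We associate a model with these functionals.

The states are the quadruples $(k,j,v,\sigma)$, where $k,\sigma\in\{-1,1\}$, $0\le j\le m$, and $v$ has length at most $n$. Let $N$ be the number of states. For $v$ of length less than $n$, the transition

$$(k,j,v,\sigma)\to(k,j,va,\sigma')\quad\text{has rate}\quad 1+\tfrac12\sigma\sigma'u^a .$$

Every other transition has rate $1$. For a signal strength $\gamma>0$, put

$$h(k,j,v,\sigma)=\gamma k,\qquad \Phi(k,j,v,\sigma)=\sigma f_j^k(v).$$

For $\lambda\in[-1,1]^{m+1}$, define the initial distribution

$$\pi[\lambda](k,j,v,\sigma)=N^{-1}\big(1+\tfrac12\sigma\lambda_j1_{\{v=\emptyset\}}\big).$$

The map $\lambda\mapsto\pi[\lambda]$ is injective and affine, with rational coefficients. The coordinate $k$ is initially uniform and changes sign at rate $N/2$, whatever the state and the control. We therefore call this a *telegraph model*.

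**Lemma 3.** *Let $Z^k_t=\exp(\gamma ky_t-\gamma^2t/2)$. For every $T>0$ and $u\in\mathcal U$,*

$$J(\pi[\lambda],u)=N^{-1}e^{-NT}\,E^0\sum_{k=\pm1}Z_T^k\sum_{j=0}^m\lambda_jF_j^k(T). \tag{3.1}$$

*Proof.* Fix $k,j$ and put $\psi_t(v)=\rho_t(k,j,v,1)-\rho_t(k,j,v,-1)$. Each state has total exit rate $N-1$, because the terms $\frac12\sigma\sigma'u^a$ cancel when summed over $\sigma'$. Subtracting two components of (2.1) gives

$$d\psi_t(\emptyset)=\psi_t(\emptyset)(-N\,dt+\gamma k\,dy_t),$$
$$d\psi_t(va)=\psi_t(va)(-N\,dt+\gamma k\,dy_t)+u^a_t\,\psi_t(v)\,dt .$$

Initially $\psi_0(\emptyset)=\lambda_j/N$, and $\psi_0(v)=0$ for other words. Therefore

$$\psi_t(v)=N^{-1}\lambda_je^{-Nt}Z^k_tI_v(t).$$

Multiply by $f_j^k(v)$ and sum over $k,j,v$. ∎

## 4. An Equation of Tsirelson Type.

From now on $D=t\,d/dt$. In terms of $s=\log(T/t)$ we have $D=-d/ds$.

**Lemma 4.** *Let $y$ be a Brownian motion and $\omega_t=t^{-1}\int_0^t\operatorname{sgn}y_{t'}\,dt'$. Let $\xi_t$, $0<t\le T$, be a complex process with $C^1$ paths, adapted to the completed filtration of $y$. Suppose that*

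$$\operatorname{Im}(\bar\xi\,D\xi)=\omega\,|\xi|^2 . \tag{4.1}$$

*Then, almost surely, $\xi$ has zeros arbitrarily near $t=0$.*

*Proof.* Let $B_\varepsilon$ be the event that $\xi$ has no zero in $(0,\varepsilon]$. If the lemma fails, Blumenthal's zero-one law gives $P(B_\varepsilon)\to1$ as $\varepsilon\to0$.

Put $\eta_t=e^{i\omega_t}\xi_t/|\xi_t|$, with $\eta_t=0$ when $\xi_t=0$. By (4.1), the argument of $\xi$ has $D$-derivative $\omega$ wherever $\xi\ne0$. Also $D\omega=\operatorname{sgn}y-\omega$ almost everywhere. Hence, on $B_\varepsilon$,

$$\eta_\varepsilon=\eta_\tau\exp\Big(i\int_\tau^\varepsilon\operatorname{sgn}y_t\,\frac{dt}t\Big),\qquad 0<\tau<\varepsilon. \tag{4.2}$$

Let $\tau<\varepsilon/2$. Form a second Brownian motion $y'$ by keeping $y$ outside $(\tau,2\tau)$ and drawing a new Brownian bridge inside. Let $\eta'$ and $B'_\varepsilon$ be the same functionals of $y'$. By adaptedness, $\eta'_\tau=\eta_\tau$ almost surely. So (4.2) gives, on $B_\varepsilon\cap B_\varepsilon'$,

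$$\eta_\varepsilon=\eta'_\varepsilon e^{i\Delta},\qquad \Delta=\int_\tau^{2\tau}(\operatorname{sgn}y_t-\operatorname{sgn}y'_t)\,\frac{dt}t .$$

By Brownian scaling, $c_0=E|e^{i\Delta}-1|$ does not depend on $\tau$. With positive probability, one bridge is positive and the other negative on most of the interval, so that $\Delta\neq0$. Since $|\Delta|\le2\log2<2\pi$, we have $c_0>0$. Fix $\varepsilon$ with $P(B_\varepsilon^c)\le c_0/8$. Then, for all $\tau<\varepsilon/2$,

$$E|\eta_\varepsilon-\eta'_\varepsilon|\ge c_0-4P(B_\varepsilon^c)\ge c_0/2 .$$

On the other hand, $\eta_\varepsilon$ is an $L^1$ limit of functions of finitely many values $y_{t_1},\dots,y_{t_n}$, with $t_i>0$. Such a function is the same for $y$ and $y'$ once $2\tau<\min t_i$. Hence $E|\eta_\varepsilon-\eta_\varepsilon'|\to0$ as $\tau\to0$, a contradiction. ∎

## 5. Exact Controls.

In this section we fix an effective $G_\delta$ set $G\subset[0,1]^{m+1}$ and assume $0<T\le1$. Points of the cube are written $(\theta,r)$, with $\theta\in[0,1]^m$.

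We use the theorem of Davis, Putnam, Robinson and Matiyasevich [13]: for every recursively enumerable set of integer vectors, there is a polynomial $P$ with integer coefficients such that $n$ belongs to the set if and only if $P(n,n')=0$ for some integer vector $n'$.

For $z\in\mathbb R^d$, write $\cos z=(\cos z_1,\dots,\cos z_d)$.

**Lemma 5.** *There are sets $O_1\supset O_2\supset\cdots$ in $\mathbb R^{m+1}$ with intersection $G$, an integer $d$, and a polynomial $\Psi$ with integer coefficients, having the following property. For $p\in\mathbb R^{m+1}$ and real $\ell$, the equation*

$$\Psi(p,z,\cos z)=0$$

*has a solution $z\in\mathbb R^d$ with $z_1=\ell$ if and only if $\ell$ is a positive integer and $p\in O_\ell$.*

*Proof.* Let $O_\ell$ be the intersection of the first $\ell$ open sets defining $G$. List the integer vectors $n=(\ell,n_0,n_1,n_2)$, with $\ell,n_0,n_2\ge1$ and $n_1\in\mathbb Z^{m+1}$, for which the closed ball

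$$\{p:|n_0p-n_1|^2\le n_2\}$$

lies inside a listed ball of each of those $\ell$ sets. This list is recursively enumerable. For fixed $\ell$, its closed balls have union $O_\ell$. Let $P(n,n')$ be a polynomial representing the list.

The coordinates of $z$ are the entries of $n,n'$, beginning with $\ell$; three real variables $\zeta,\zeta',\varphi$; and a real variable $\varphi_e$ for each entry $e$ of $n,n'$. Let $\Psi$ be the sum of the squares of

$$P(n,n'),\qquad |n_0p-n_1|^2+\zeta^2-n_2,\qquad 1-\cos\varphi,\qquad(\varphi-6)^2+\zeta'^2-1,$$

and of $1-\cos\varphi_e$ and $\varphi_e-\varphi e$ for each $e$.

The third and fourth expressions can vanish together exactly when $\varphi=2\pi$. Those involving $\varphi_e$ can then vanish exactly when $e$ is an integer. The first two say that $n$ is on the list and that $p$ lies in its ball. ∎

We now describe some functions of $t\in(0,T]$ which the controller produces. The first is

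$$\omega=t^{-1}\int_0^tu^1_{t'}\,dt'.$$

The others are $\xi\in\mathbb C$, $p\in\mathbb R^{m+1}$, $z\in\mathbb R^d$, $c\in\mathbb C^d$ and $q\in\mathbb R$. Each of their real coordinates $V$ has its own control component $u^a$, so that $\mu=m+3d+5$. We set

$$V(t)=Kt^{-\nu}\int_0^t(t-t')\,u^a_{t'}\,dt', \tag{5.1}$$

with $\nu=2$ for the two coordinates of $\xi$, and $\nu=3$ for the rest. The integer $K$ is an absolute constant, fixed in the proof of Lemma 6.

Let $X_t\in\mathbb R^{2\mu}$ consist of the single and double time integrals of $u$. The functions $V$ are $C^1$, and $\omega$, $V$, $DV$ are polynomials in $1/t$ and $X_t$.

Consider the following equations on $(0,T]$:

$$Dp=0,\qquad Dc_j=ic_j\,Dz_j\quad(1\le j\le d), \tag{5.2}$$
$$\operatorname{Im}(\bar\xi\,D\xi)=\omega|\xi|^2, \tag{5.3}$$
$$D(z_1-q^2)=-(1-|\xi|^2)^2, \tag{5.4}$$
$$(1-|\xi|^2)\,\Psi(p,z,\operatorname{Re}c)=0, \tag{5.5}$$

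together with the terminal conditions

$$z_j(T)=0,\qquad c_j(T)=1\quad(1\le j\le d). \tag{5.6}$$

Add the squared moduli of the residuals in (5.2)–(5.5), and multiply by a sufficiently high even power of $t$. The result is $L(t,X_t)$ for a nonnegative polynomial $L$ with integer coefficients. In the same way, (5.6) gives a nonnegative polynomial $L_1(T,X_T)$. For $\theta\in[0,1]^m$, define the *defect*

$$\delta_\theta(u)=\int_0^TL(t,X_t)\,dt+L_1(T,X_T)+T^6\sum_{j=1}^m(p_j(T)-\theta_j)^2 . \tag{5.7}$$

It vanishes exactly when (5.2)–(5.6) hold and $p_j=\theta_j$ for $j\le m$.

Since $t^3p_j\in\mathcal A$, expansion of the last sum gives

$$\delta_\theta(u)=F_0(T)+\sum_{j=1}^m\theta_jF_j(T)+T^6|\theta|^2, \tag{5.8}$$

where $F_0,\dots,F_m\in\mathcal A$ depend on neither $\theta$ nor $T$.

**Definition.** A control $u\in\mathcal U$ is *exact for $\theta$* if $u^1_t=\operatorname{sgn}y_t$ almost everywhere and $\delta_\theta(u)=0$ almost surely.

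Put $r(u)=E^0p_{m+1}(T)$. This is a continuous linear functional of $u$.

**Lemma 6.** *Let $\theta\in[0,1]^m$.*

(a) *If $(\theta,r)\in G$, there is a control $u$, exact for $\theta$, with $r(u)=r$.*

(b) *If $u$ is exact for $\theta$, then $(\theta,r(u))\in G$.*

(c) *For every $\varepsilon>0$, there is $u\in\mathcal U$ with $u^1=\operatorname{sgn}y$ and $\delta_\theta(u)\le\varepsilon$ almost surely.*

*Proof.* We use the variable $s=\log(T/t)\in[0,\infty)$. Fix a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$.

(a) Take $u^1=\operatorname{sgn}y$ and $p\equiv(\theta,r)$. By Lemma 5, for each $j\ge1$ there is $z^{(j)}$ with

$$z^{(j)}_1=2j,\qquad\Psi(p,z^{(j)},\cos z^{(j)})=0 .$$

Put $z^{(0)}=0$. Divide the $s$-axis into alternating intervals of travel and rest, and define deterministic functions $z(s)$ and $\kappa(s)$ as follows.

The $j$-th travel interval has length $l=1+|z^{(j)}-z^{(j-1)}|$. If it starts at $s'$, we set on it

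$$z=z^{(j-1)}+\chi\big((s-s')/l\big)\big(z^{(j)}-z^{(j-1)}\big),\qquad\kappa=1 .$$

The $j$-th rest interval has length $2$. Denoting its midpoint by $s_j$, we set on it

$$z=z^{(j)},\qquad\kappa=\chi(|s-s_j|).$$

The function $n(s)=\int_0^s(1-\kappa^2)^2ds'$ is constant during travel and increases by at most $2$ in each rest interval. Thus $n\le z_1$. Put $q=(1+z_1-n)^{1/2}$, and $c=e^{iz}$ coordinatewise.

Finally, let $t_0=T$ and $t_j=Te^{-s_j}$, and set

$$\xi_t=\kappa\exp\Big(i\int_{t_j}^t\omega_{t'}\,\frac{dt'}{t'}\Big),\qquad t_j\le t\le t_{j-1}. \tag{5.9}$$

The pieces fit together because $\kappa$ vanishes near each $s_j$. The process $\xi$ is adapted to $y$, and $p,z,c,q$ are deterministic. Equations (5.2)–(5.6) hold by construction. In particular, the first factor in (5.5) vanishes during travel and the second during rest.

It remains to check that these functions come from a control in the cube. We have $|\omega|\le1$, $|D\omega|\le2$ and $q\ge1$. Hence, for each real coordinate $V$, the derivative $DV$ is locally Lipschitz, and $|DV|,|D^2V|\le C$ with $C$ depending only on $\chi$. Moreover $|V|\le1+Cs$ and $|\xi|\le1$. It follows that $t^\nu V$ and its first derivative tend to $0$ as $t\to0$. So (5.1) holds with $u^a=K^{-1}(t^\nu V)''$. Now

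$$(t^2V)''=2V+3DV+D^2V,\qquad(t^3V)''=t\,(6V+5DV+D^2V),$$

and $t(1+s)\le1$. Thus $|u^a|\le1$ for a choice of $K$ depending only on $\chi$.

(b) By (5.2), $p$ is constant in $t$. Being adapted, it is nonrandom by Blumenthal's law. Thus $p=(\theta,r(u))$. By (5.2) and (5.6), $c_j=e^{iz_j}$.

By (5.3) and Lemma 4, we may fix a sample path on which all the equations hold and $\xi$ vanishes at arbitrarily large values of $s$. From (5.1) with $\nu=2$ we get $|D\xi|\le3K$. So $|\xi|\le1/2$ on an $s$-interval of length $1/(6K)$ following each zero. Therefore

$$\int_0^\infty(1-|\xi|^2)^2\,ds=\infty .$$

By (5.4), $z_1-q^2\to\infty$ as $s\to\infty$, and hence $z_1\to\infty$.

At each zero of $\xi$, equation (5.5) gives $\Psi(p,z,\cos z)=0$. By Lemma 5, $z_1$ is then a positive integer and $p\in O_{z_1}$. Since the sets $O_\ell$ decrease and these integers are unbounded, $p\in G$.

(c) Take $u^1=\operatorname{sgn}y$, $p=(\theta,0)$, $z=0$, $c_j=1$ and $q=1$. For $S\ge1$, define $\xi$ by the formula in (5.9), with $\kappa=\chi(S-s)$ and lower limit $Te^{-S}$. It is zero for $t\le Te^{-S}$, and it is adapted. The bounds in (a) apply, so these functions come from some $u\in\mathcal U$.

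The terminal terms in (5.7) vanish, and (5.2)–(5.5) hold for $t\ge Te^{1-S}$. Since $L(t,X_t)$ is bounded uniformly over controls, $\delta_\theta(u)=O(e^{-S})$. ∎

## 6. The Set of Solvable Distributions.

**Theorem 1.** *Let $G\subset[0,1]^{m+1}$ be an effective $G_\delta$. There are a telegraph model, with rational rate coefficients and cost, and an injective rational affine map $\theta\mapsto\pi^\theta$ from $[0,1]^m$ to its strictly positive distributions, with the following property. For every $\gamma>0$, $0<T\le1$ and $\theta\in[0,1]^m$,*

$$\{r(u):u\in\mathcal U\text{ is optimal for }\pi^\theta\}=\{r:(\theta,r)\in G\}. \tag{6.1}$$

*Consequently, a set $A\subset[0,1]^m$ has the form $\{\theta:\pi^\theta\in\mathcal S\}$, for some rational model and rational affine family of distributions, if and only if $A$ is $\Sigma^1_1$.*

*Proof.* With $F_j$ as in (5.8), apply §3 to

$$F_0^k=F_0-k\int_0^tu^1_{t'}\,dt',\qquad F_j^k=F_j\quad(1\le j\le m),$$

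and let $\pi^\theta=\pi[(1,\theta)]$. Introduce the martingales

$$C_t=\tfrac12(Z^1_t+Z_t^{-1})=e^{-\gamma^2t/2}\cosh\gamma y_t,$$
$$S_t=\tfrac12(Z^1_t-Z_t^{-1})=e^{-\gamma^2t/2}\sinh\gamma y_t ,$$

where the superscripts $\pm1$ are the values of $k$. We have $E^0C_T=1$. Since $u^1$ is adapted, $E^0[S_Tu^1_t]=E^0[S_tu^1_t]$. Hence (3.1) and (5.8) give

$$\tfrac12Ne^{NT}J(\pi^\theta,u)=E^0[C_T\,\delta_\theta(u)]+E^0\int_0^T\big(|S_t|-u^1_tS_t\big)\,dt-c(\theta), \tag{6.2}$$

where $c(\theta)=T^6|\theta|^2+E^0\int_0^T|S_t|\,dt$ does not depend on $u$.

Both expectations in (6.2) are nonnegative. The first vanishes exactly when $\delta_\theta(u)=0$ almost surely. The second vanishes exactly when $u^1=\operatorname{sgn}y$ almost everywhere. By Lemma 6(c), their sum has infimum $0$.

Thus $u$ is optimal for $\pi^\theta$ if and only if it is exact for $\theta$. Parts (a) and (b) of Lemma 6 now give (6.1).

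In particular, $\{\theta:\pi^\theta\in\mathcal S\}$ is the projection of $G$. Every $\Sigma^1_1$ subset of the cube is such a projection, and the model is rational when $\gamma=T=1$. The converse follows from Lemma 2. ∎

For $G=\emptyset$ we get a finite chain with no optimal control for any $\pi^\theta$. Other choices give the results announced in §1.

**Corollary.** *The following hold for suitable rational telegraph models with $\gamma=T=1$.*

(a) *There is one model, with an affine square of distributions $\pi^{(\theta_1,\theta_2)}$, such that every analytic subset of $[0,1]$ equals $\{\theta_2:\pi^{(\theta_1,\theta_2)}\in\mathcal S\}$ for some $\theta_1$. In particular, $\mathcal S$ is not Borel.*

(b) *In the same model there is $\theta_1$ such that all the distributions $\pi^{(\theta_1,\theta_2)}$ are solvable, but no Borel map from $[0,1]$ to $\mathcal U$ assigns an optimal control to each $\theta_2$.*

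(c) *There is a model whose solvable rational distributions form a $\Sigma^1_1$-complete set.*

(d) *There is a model with a solvable rational distribution for which no optimal control is a computable, or even hyperarithmetical, point of $\mathcal U$.*

*Proof.* (a) Enumerate the basic balls of the plane. Index the ternary digits of points $\theta_1$ in the Cantor set by pairs $(\ell,j)$. Let $G\subset[0,1]^3$ consist of the points $(\theta_1,\theta_2,r)$ such that $\theta_1$ is in the Cantor set and, for every $\ell$, there is $j$ for which digit $(\ell,j)$ is $2$ and the $j$-th ball contains $(\theta_2,r)$.

This is an effective $G_\delta$. Its sections at fixed $\theta_1$ include every $G_\delta$ subset of $[0,1]^2$. Their projections include every analytic subset of $[0,1]$. Apply Theorem 1.

(b) There is a Borel set $B\subset[0,1]^2$ with all vertical sections nonempty which contains no graph of a Borel function on $[0,1]$; see [3]. Write $B$ as the image of the irrationals in $[0,1]$ under a continuous map $(g_1,g_2)$. The set

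$$\{(\theta_2,r):r\in[0,1]\text{ irrational},\ g_1(r)=\theta_2\}$$

is a $G_\delta$ with projection $[0,1]$. Choose $\theta_1$ giving this section of $G$. If $u(\theta_2)$ were a Borel choice of optimal controls, then by (6.1) the graph of $g_2(r(u(\theta_2)))$ would lie in $B$, which is impossible.

(c) Let $W$ be a $\Sigma^1_1$-complete set of positive integers. Apply Theorem 1 to $A=\{1/n:n\in W\}$. The computable map $n\mapsto\pi^{1/n}$ reduces $W$ to solvability. Lemma 2 gives the upper bound.

(d) By a theorem of Kleene [17, Chapter 16], some computable tree on the positive integers has infinite branches but no hyperarithmetical one. Continued fractions turn its branches into a nonempty effective $G_\delta$ set $G_0\subset[0,1]$ with no hyperarithmetical point. Take $G=[0,1]\times G_0$ and $\theta=0$. Optimal controls exist, and each of them computes the point $r(u)\in G_0$. ∎

**Remark.** These models satisfy the hypotheses of Theorems 1 and 3 of [7]. So the separated problem has a minimum for every $\theta$, equal to $\alpha(\pi^\theta)$. One can see a minimizer in Lemma 6(c), by using instead

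$$\xi_t=\exp\Big(i\vartheta-i\int_t^T\omega_{t'}\,\frac{dt'}{t'}\Big),$$

with $\vartheta$ uniform on $[0,2\pi]$ and independent of $y$. The defect is then zero. Each $\xi_t$ is independent of $y$, and earlier values of $\xi$ are determined by $\xi_t$ and the past of $y$. Hence $y$ remains a Brownian motion in the joint filtration, but the control is not adapted to $y$ alone.

## 7. Diffusion Signals.

Fleming also raised the case of a signal obeying a stochastic differential equation. Consider

$$dx_t=f(x_t,u_t)\,dt+d\tilde w_t,\qquad dy_t=x^1_t\,dt+dw_t,\qquad0\le t\le1, \tag{7.1}$$

in a Euclidean space. Here $x^1$ is the first coordinate of $x$. The initial state $x_0$ and the standard Brownian motions $\tilde w,w$ are independent. We take $x_0$ Gaussian with identity covariance. Controls have values in a cube and are progressively measurable for $y$.

Class (a) below has linear Gaussian dynamics, as in Wonham's separation theorem [20], but only one coordinate is observed. Class (b) has a purely terminal criterion. In both classes the coefficients and costs are unbounded in $x$.

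**Theorem 2.** *Let $A\subset[0,1]^m$ be $\Sigma^1_1$. In each of the following classes there is a problem (7.1) with rational data, and an injective rational affine family of initial means indexed by $\theta\in[0,1]^m$, such that an optimal control exists if and only if $\theta\in A$.*

(a) *$f$ is linear in $(x,u)$, and the criterion is $E[\int_0^1\Gamma(t,x_t,u_t)dt+\Phi(x_1)]$, where $\Gamma,\Phi$ are polynomials and $\Gamma$ is affine in $u$.*

(b) *$f(x,u)=(M_0+\sum_au^aM_a)x$ for constant matrices $M_a$, and the criterion is $E\Phi(x_1)$ with $\Phi$ linear.*

*Proof.* Choose an effective $G_\delta$ with projection $A$, and form $\delta_\theta$ with $T=1$.

In both cases we give $x^1$ zero drift and zero initial mean. Then $y$ depends only on $x_0^1,\tilde w^1,w$. All other initial coordinates and noises are independent of $y$, and hence of $u$.

The Kalman–Bucy variance of $x^1$ is identically $1$. So its conditional mean $\beta$ satisfies $d\beta=dy-\beta\,dt$, with $\beta_0=0$. Thus $\beta$ is the innovation, a Brownian motion, and it generates the same filtration as $y$.

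We shall make the criterion equal, up to a term independent of $u$, to

$$E\,\delta_\theta(u)-E\int_0^1u^1_t\beta_t\,dt . \tag{7.2}$$

The argument following (6.2), with $\beta$ in place of $y$ in Lemma 6, then proves the theorem.

(a) Let $x=(x^1,x',x'')\in\mathbb R\times\mathbb R^{2\mu}\times\mathbb R^m$. The drift of $x'$ is that of $\mu$ double integrators with input $u$, and its initial mean is $0$. The component $x''$ has zero drift and initial mean $\theta$. Then

$$(x'_t,x''_t)=(X_t,\theta)+Y_t,$$

where $Y_t$ is centred Gaussian and independent of $y$. Its covariance $C(t)$ is a polynomial in $t$ with rational coefficients.

For a polynomial $g$ put

$$\tilde g=\exp\Big(-\frac12\sum_{i,j}C_{ij}(t)\,\partial_i\partial_j\Big)g .$$

The series terminates, and $E\tilde g(\cdot+Y_t)=g$. Take $\Gamma=\tilde L(t,x')-u^1x^1$. For $\Phi$, apply the same operation at $t=1$ to the terminal terms in (5.7), regarded as a polynomial in $(X_1,\theta)$. Conditioning on $y$, and using $E[u^1_tx^1_t]=E[u^1_t\beta_t]$, gives (7.2).

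(b) Write $F_j=\sum_vf_j(v)I_v$ in (5.8), with words of length at most $n$. Introduce coordinates $x^{j,v}$ for $0\le j\le m$ and all words of length at most $n$, and one further coordinate $x^*$. Give $x^{j,\emptyset}$ zero drift, $x^{j,va}$ the drift $u^ax^{j,v}$, and $x^*$ the drift $u^1x^1$. The initial mean of $x^{j,\emptyset}$ is $\theta_j$, where $\theta_0=1$. All other initial means are $0$.

By induction on the length of $v$, the conditional mean of $x_t^{j,v}$ given the whole path $y$ is $\theta_jI_v(t)$. With

$$\Phi(x)=\sum_{j,v}f_j(v)\,x^{j,v}-x^*,$$

the criterion is therefore (7.2) minus $|\theta|^2$. ∎

## 8. The Sign of the Value.

One may give up exact optimality and ask only whether some control has cost below a given level. By Lemma 2 and its proof, this is a question about finitely described step controls. It is still undecidable.

**Theorem 3.** *There is a rational telegraph model, with $\gamma=T=1$, for which the set of rational $\pi$ with $\alpha(\pi)<0$ is complete among recursively enumerable sets.*

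*Proof.* The set is recursively enumerable by Lemma 2. By [13], choose a polynomial $P(n,\ell)$ with integer coefficients such that

$$W=\{n\ge1:P(n,\ell)=0\text{ for some }\ell\in\mathbb Z^d\}$$

is a complete recursively enumerable set. Let $b\ge1$ bound the degree of $P$ in $\ell$. Let $C_n$ be the sum of the absolute values of the coefficients of $P(n,\cdot)$.

Using separate control components, let $\varepsilon,a_1,\dots,a_d$ and $\varphi-6$ be integrals over $[0,1]$ of components of $u$. They lie in $[-1,1]$. Put $a_0=\varepsilon$. For $0\le j\le d$, let $g_j(t)$ be a complex function whose real and imaginary parts are $7$ times the integrals over $[0,t]$ of two further components. Define

$$Y_j(t)=\int_0^t(\varepsilon+g_j)\,ds,\qquad R_j(t)=\varepsilon g_j(t)-i\varphi a_jY_j(t),$$

$$\delta=\sum_{j=0}^d\Big(|a_jY_j(1)|^2+\int_0^1|R_j|^2dt\Big).$$

The expression $\tilde P_n=\varepsilon^bP(n,a_1/\varepsilon,\dots,a_d/\varepsilon)$ is a polynomial in $\varepsilon,a_1,\dots,a_d$. With $K_n=5b2^bC_n$, put

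$$H_n=2\tilde P_n^2+2K_n^2\delta-\varepsilon^{2b+6}.$$

We claim that $H_n<0$ for some control path if and only if $n\in W$.

Suppose that $P(n,\ell)=0$ with $\ell\in\mathbb Z^d$, and put $\ell_0=1$. Choose

$$\varepsilon=1/\max_{0\le j\le d}|\ell_j|,\qquad a_j=\varepsilon\ell_j,\qquad\varphi=2\pi,\qquad g_j=\varepsilon(e^{2\pi i\ell_jt}-1).$$

Since $|g_j'|\le2\pi<7$, these come from a deterministic control in the cube. We have $\delta=\tilde P_n=0$, so $H_n<0$.

Now suppose that $n\notin W$, and take any control path. If $\varepsilon=0$, then $H_n\ge0$. Otherwise put $\ell_j=a_j/\varepsilon$. Then $Y_j'=\varepsilon+i\varphi\ell_jY_j+R_j/\varepsilon$, whence

$$i\varphi a_jY_j(1)=\varepsilon^2(e^{i\varphi\ell_j}-1)+\frac{i\varphi a_j}{\varepsilon}\int_0^1e^{i\varphi\ell_j(1-t)}R_j(t)\,dt .$$

Since $5\le\varphi\le7$, it follows that $|e^{i\varphi\ell_j}-1|\le\eta$, where $\eta=10\sqrt\delta\,|\varepsilon|^{-3}$. So $\varphi\ell_j$ is within $\pi\eta/2$ of $2\pi\mathbb Z$.

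The case $j=0$ gives $|\varphi-2\pi|\le\pi\eta/2$. As $|\ell_j|\le1/|\varepsilon|$, we deduce

$$\operatorname{dist}(\ell_j,\mathbb Z)\le\frac{\eta\,(1+|\ell_j|)}4\le5\sqrt\delta\,\varepsilon^{-4}.$$

Let $\ell^*$ be an integer vector nearest to $\ell=(\ell_1,\dots,\ell_d)$. Its coordinates are at most $2/|\varepsilon|$ in absolute value, and $|P(n,\ell^*)|\ge1$. The mean value theorem gives

$$1\le|P(n,\ell)|+bC_n(2/|\varepsilon|)^{b-1}\cdot5\sqrt\delta\,\varepsilon^{-4}.$$

Multiplying by $|\varepsilon|^{b+3}$, we get $|\varepsilon|^{b+3}\le|\tilde P_n|+K_n\sqrt\delta$. Squaring yields $H_n\ge0$, which proves the claim.

After expansion in powers of $\varepsilon,a_j,\varphi$, each $H_n$ is a rational combination of the $I_v(1)$. Its coefficients are computable from $n$, and the lengths of the words are bounded independently of $n$. Apply §3 with $F_j^k$ independent of $k$ and running through all these $I_v$. Let $\lambda(n)$ be the coefficient vector of $H_n$, divided by a positive integer so that it lies in the cube.

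By Lemma 3, $J(\pi[\lambda(n)],u)$ is a positive multiple of $E^0[H_n\cosh y_1]$. Hence $\alpha(\pi[\lambda(n)])<0$ if and only if $n\in W$. ∎
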